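# Order-Fair Sequential Maximization

Claude

*Autonomous unpublished manuscript*

## Does It Matter Who Is Interviewed First?

**Abstract**

A nearly best candidate can be found with optimally few noisy queries while interviewing each candidate only once. However, the known algorithms favor early arrivals: among equally good candidates, they almost always hire the first. We ask what it costs to make the distribution of the hire independent of the interview order, up to total variation $\gamma$.

For candidates who answer questions individually, we determine the query complexity up to a constant factor in all parameters. If the number of candidates $n$ is known and moderately large, exact fairness is free. If $n$ is unknown, exact fairness is impossible, and approximate fairness has a price logarithmic in $1/\gamma$. For pairwise comparisons with one buffered candidate, strong stochastic transitivity alone forces every correct algorithm to favor the first two arrivals. Adding the triangle inequality restores approximate fairness with linearly many comparisons, at a price between polynomial and quasi-polynomial in $1/\gamma$.

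## 1. Introduction

In the pure-exploration bandit problem, a learner samples several noisy alternatives and must name a nearly best one. Classical solutions discard alternatives in rounds and return to the survivors many times (Even-Dar et al., 2006). When the alternatives are job applicants, each return is another interview.

Falahatgar, Orlitsky and Pichapati (2020), henceforth FOP, showed that returning is unnecessary. If candidates arrive in random order, one interview each achieves the optimal number of queries, even when the number of candidates is unknown. Assadi & Wang (2020) studied arbitrary orders with small memory, and Jin et al. (2021) obtained the optimal bound with one interview in any order.

These results settle the employer's problem, but an applicant has a further concern. In the algorithms of FOP and Jin et al., a newcomer must beat the incumbent by a margin, so if all applicants are equally good, the first is very likely to be hired. A random schedule spreads this advantage evenly, but only if the employer controls the schedule. We ask whether the interviews themselves can remove it.

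Similar requirements have been studied in optimal stopping, as incentive compatibility for secretaries (Buchbinder et al., 2014) and time-independent fairness for prophet inequalities (Arsenis & Kleinberg, 2022). There, observations are noiseless and fairness is paid for in the quality of the hire. Fair best-arm identification (Russo & Vannella, 2024) instead constrains how often each arm is sampled. We know of no earlier work on the query cost of order independence.

### 1.1. Traditional bandits fair maximization

Candidate $c$ answers each query correctly, independently, with unknown probability $v_c$, its *value*. An *$\epsilon$-maximum* is a candidate whose value is within $\epsilon$ of the largest. The $n\ge2$ candidates arrive in an arbitrary fixed order, and nobody can be queried after the next interview begins. The algorithm sees answers but not names, and must stop almost surely. It is *correct* if, in every order, it hires an $\epsilon$-maximum with probability at least $1-\delta$.

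Let $\pi^\sigma$ be the distribution of the hired candidate under order $\sigma$. The algorithm is *$\gamma$-fair* if for every instance, all orders $\sigma,\sigma'$ and every set $A$ of candidates,
$$|\pi^\sigma(A)-\pi^{\sigma'}(A)|\le\gamma .$$
It is *exactly fair* if $\gamma=0$. It is *$n$-agnostic* if it is not told $n$ and its guarantees hold for all $n$. Its *cost* is the worst-case expected number of queries.

Throughout, $\epsilon,\delta\in(0,1/16]$, $\gamma\in[0,1/16]$, and
$$\rho=\min(\gamma,\delta),\qquad R=\frac{\ln(1+\epsilon n)}{\epsilon}\le n .$$

Without fairness the optimal cost is $\Theta(\frac n{\epsilon^2}\ln\frac1\delta)$ (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). With repeated interviews, exact fairness has the same cost, since the algorithm can shuffle the candidates first.

**Questions** a) What does fairness cost with one interview per candidate? b) Does knowing $n$ help?

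**Results** Theorems 5, 7, 9 and 10 show that the optimal cost of a correct $\gamma$-fair algorithm is
$$\Theta\Big(\frac n{\epsilon^2}\ln\frac1\delta+\frac R{\epsilon^2}\ln K\Big),\qquad K=\begin{cases}\min(n,1/\gamma)&\text{if $n$ is known,}\\ 1/\gamma&\text{if $n$ is unknown.}\end{cases}\tag{1}$$
This has three consequences.

- For known $n\ge\frac1\epsilon\ln^2\frac1\epsilon$, exact fairness costs only a constant factor. For $n\le1/\epsilon$ it raises the cost to $\Theta(\frac n{\epsilon^2}\ln\frac n\delta)$.
- For unknown $n$, exact fairness is impossible. Knowledge of $n$, which FOP showed to be unnecessary for maximization, is necessary here.
- Taking $\gamma=\delta$ adds fairness to the guarantee of Jin et al. at the same order of cost, for all $n$ and $\epsilon$.

### 1.2. Dueling bandits fair maximization

In the second model of FOP, each newcomer is compared repeatedly with one buffered candidate. One of the two then leaves for good, and the last buffered candidate is hired. Candidate $i$ wins a comparison against $j$ with probability $p_{ij}=\frac12+\tilde p_{ij}$, and is an $\epsilon$-maximum if $\tilde p_{ij}\ge-\epsilon$ for all $j$.

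*Strong stochastic transitivity* (SST) requires a ranking $\succ$ with $\tilde p_{ij}\ge0$ for $i\succ j$, and $\tilde p_{ik}\ge\max(\tilde p_{ij},\tilde p_{jk})$ for $i\succ j\succ k$. The *stochastic triangle inequality* (STI) adds $\tilde p_{ik}\le\tilde p_{ij}+\tilde p_{jk}$. The Bradley–Terry model satisfies both (Yue et al., 2012). FOP achieve the optimal number of comparisons in random order under SST alone.

**Questions** a) Is fairness possible under SST? b) Does STI change the answer?

**Results** Under SST alone, fairness requires a buffer of $\Omega(n)$ candidates, however many comparisons are made (Theorem 11). Under SST and STI, an $n$-agnostic algorithm with one buffered candidate is correct and $\gamma$-fair at cost $\frac n{\epsilon^2}e^{O(\ln^2(1/\rho))}$ (Theorem 13). Cost $\Omega(\frac n{\epsilon^2\gamma^2})$ is necessary for small $\gamma$ (Theorem 14). We do not close the gap between these last two bounds.

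**Outline** Section 2 treats traditional bandits, Section 3 treats duels, and Section 4 concludes. All proofs are in the appendices.

## 2. Traditional Multi-armed Bandits

### 2.1. Preliminaries

Two candidates are *twins* if exchanging them leaves the instance unchanged. In both models, a fair algorithm treats twins alike.

**Lemma 1.** *If $A$ is a set of mutual twins and $c\in A$, then a $\gamma$-fair algorithm has $|\pi^\sigma(c)-\pi^{\sigma'}(A)/|A||\le\gamma$ for all $\sigma,\sigma'$.*

By Hoeffding's inequality, the average of $k$ answers differs from its mean by more than $w$ with probability at most $2e^{-2kw^2}$.

We also use change of measure (Kaufmann et al., 2016, Lemma 1). Let two instances have Bernoulli parameters $p_i,p_i'\in[\frac14,\frac34]$, where $i$ ranges over candidates or over pairs, and let $N_i$ count the queries to $i$. If an event determined by the run has probabilities $x$ and $x'$ under the two instances, then
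$$\mathrm{kl}(x,x')\le\sum_i\mathbb E[N_i]\,\mathrm{kl}(p_i,p_i')\le6\sum_i\mathbb E[N_i](p_i-p_i')^2 .\tag{2}$$
Here $\mathrm{kl}$ is binary relative entropy, and expectations are under the first instance.

### 2.2. Suboptimal fair maximization

Ask everyone $\lceil\frac2{\epsilon^2}\ln\frac{2n}\delta\rceil$ queries and hire the top scorer, breaking ties by lottery. This is exactly fair because each score depends only on its owner. It is expensive because every score is computed in full.

We therefore look for a score that depends only on its owner, but for which losing can be detected cheaply.

### 2.3. Grades and their properties

Fix a width $h\in(0,1]$, a confidence parameter $\lambda\ge2$ and an integer $J\ge0$. For $j\ge0$ let
$$\lambda_j=2^j\lambda,\qquad d_j=1+\min(j,|j-J|),\qquad w_j=\frac h{4d_j^2},\qquad n_j=\Big\lceil\frac{\lambda_j}{2w_j^2}\Big\rceil .$$
Since $\sum_jd_j^{-2}\le\pi^2/2-1<4$, we have $\sum_jw_j<h$. The tolerances $w_j$ peak at $0$ and at $J$, which keeps both a short interview and a full one affordable.

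Imagine an endless interview whose $j$th round has $n_j$ fresh queries, a fraction $X_j$ of them answered correctly. Define
$$Y_j=X_j+w_j+2\sum_{k<j}w_k,\qquad G^D=\Big\lfloor\frac1h\min_{j\le D}Y_j\Big\rfloor .$$
We call $G^D$ the *grade* at depth $D$. It is a nonnegative integer, nonincreasing in $D$, with limit $G^\infty$.

For a candidate of value $v$, round $j$ is *accurate* if $|X_j-v|\le w_j$. This fails with probability at most $2e^{-\lambda_j}$. In an accurate round,
$$v+2\sum_{k<j}w_k\ \le\ Y_j\ \le\ v+2\sum_{k\le j}w_k\ <\ v+2h.\tag{3}$$
Hence $Y_j$ never decreases from one accurate round to a later one. Grades are therefore close to $v/h$ and settle quickly.

**Lemma 2.** *Let $\ell=\lfloor v/h\rfloor$. For all integers $t\ge1$, $D\ge0$ and $x$:*

*(a) $\Pr(G^\infty\le\ell-t)\le4e^{-t\lambda}$.*

*(b) $\Pr(G^D>\ell+2)\le4e^{-\lambda_D}$, and $G^\infty\le\ell+2$ almost surely.*

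*(c) $\Pr(G^D\ne G^\infty\text{ and }G^D\ge x)\le256\,e^{-\lambda_D}4^{-(x-\ell)_+}$.*

### 2.4. LAZY-INTERVIEW

The following subroutine evaluates a grade only for as long as it might clear a given bar.

**Algorithm 1** LAZY-INTERVIEW (L-I)

> **inputs** candidate $c$, bar $\theta$, depth $D$
> **for** $j=0,\dots,D$: conduct round $j$; **if** $Y_j<\theta$, **return** *dismissed*
> **return** *passed*, with grade $G^D$

Early dismissal at checkpoints is the idea behind FOP's ASYMMETRIC-THRESHOLD. A threshold on the raw average that falls over time appears in Grossman & Moshkovitz (2020) and Gong & Sellke (2023). What we need in addition is that the tests for all bars evaluate the same score.

For $s\ge1$, let $D(s)$ be the least $j\ge J$ with $\lambda_j\ge\lambda_J+2\ln s$. Thus $D(1)=J$ and $e^{-\lambda_{D(s)}}\le e^{-\lambda_J}/s^2$.

**Lemma 3.** *Let $N$ be the number of queries made by L-I at depth $D(s)$. For every value and bar, $N=O((\lambda_J+\ln^2s)/h^2)$ and $\mathbb E[N\,\mathbf 1\{\text{dismissed}\}]=O(\lambda/h^2)$.*

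### 2.5. FAIR-SEQUENTIAL

Our algorithm keeps an *anchor*, the candidate with the highest grade so far. Ties are broken by random tickets, as in reservoir sampling. Set $h=\epsilon/3$ and $\lambda=\ln(8/\delta)$. There are two modes.

- In *exact mode*, $n$ is known. We take the least $J$ with $\lambda_J\ge\ln(8n/\delta)$ and always use depth $D=J$.
- In *agnostic mode*, $\gamma>0$. We take the least $J$ with $\lambda_J\ge\ln(10^4/\rho)$ and use depth $D=D(s)$, where $s$ is a counter.

Restarting a confidence counter follows Assadi & Wang (2020) and Jin et al. (2021). Ours restarts only when the anchor's grade rises.

**Algorithm 2** FAIR-SEQUENTIAL (F-S)

> **initialize** $g\leftarrow-1$, $z\leftarrow0$, $s\leftarrow1$
> **for** each arriving candidate $c$:
> 1. Draw a ticket $Z_c$ uniformly from $[0,1]$.
> 2. Set $\theta\leftarrow gh$ if $Z_c>z$, and $\theta\leftarrow(g+1)h$ otherwise.
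> 3. Run L-I$(c,\theta,D)$.
> 4. If $c$ passed with a grade above $g$, set $s\leftarrow1$. Otherwise set $s\leftarrow s+1$.
> 5. If $c$ passed, make it the anchor and set $(g,z)$ to its grade and ticket.
>
> **return** the anchor

#### 2.5.1. Correctness and Fairness

Give each candidate an infinite *tape* of answers in advance. Let $g_c,s_c,D_c$ be the values of $g,s,D$ when $c$ arrives, and let $H_c=G_c^{D_c}$. This is defined whether or not $c$ completes its interview.

**Lemma 4.** *F-S hires the lexicographic maximizer $W$ of $(H_c,Z_c)$. The quantities $g_c,s_c,D_c$ depend only on the tapes of earlier candidates, and not on any ticket. Candidates with a common value of $g_c$ arrive consecutively, with $s_c=1,2,\dots$*

In exact mode all depths are equal, so the same tapes and tickets give the same hire in every order.

**Theorem 5.** *In exact mode, F-S is correct and exactly fair.*

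In agnostic mode the depths do depend on the order. We compare $W$ with the maximizer $W^*$ of $(G_c^\infty,Z_c)$, which does not. A union bound over all grades would lose a factor $1/\epsilon$ in the next lemma. We avoid this because only grades near the top are likely to matter.

**Lemma 6.** *In agnostic mode, $\Pr(W\ne W^*)\le\rho/2$ in every order.*

**Theorem 7.** *In agnostic mode, F-S is correct and $\gamma$-fair.*

#### 2.5.2. Query Analysis

Dismissals are cheap by Lemma 3, so it remains to count the candidates who pass. There are $O(1/\epsilon)$ grades, and within each grade only record tickets pass.

**Lemma 8.** *The expected number of candidates who pass is at most $8R$, and $\mathbb E\sum_{c\text{ passes}}\ln^2s_c=O(n)$.*

**Theorem 9.** *The cost of F-S is $O(\frac n{\epsilon^2}\ln\frac1\delta+\frac R{\epsilon^2}\ln n)$ in exact mode and $O(\frac n{\epsilon^2}\ln\frac1\delta+\frac R{\epsilon^2}\ln\frac1\gamma)$ in agnostic mode.*

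For known $n$, use exact mode if $n\le1/\gamma$ and agnostic mode otherwise. This gives the upper bounds in (1).

### 2.6. Lower bound

Consider a candidate who is the $r$th to attain the best value seen so far. If everyone later is slightly worse, fairness gives it a chance of about $1/r$. If it too is slightly worse, it belongs to a large crowd of twins and its chance must be $O(1/K)$. Its single interview must distinguish these cases, which takes about $\ln K/(r\epsilon^2)$ queries. Summing along a rising staircase of values gives the second term of (1).

**Theorem 10.** *Every correct $\gamma$-fair algorithm has cost $\Omega(\frac n{\epsilon^2}\ln\frac1\delta+\frac R{\epsilon^2}\ln K)$, with $K$ as in (1). No correct $n$-agnostic algorithm is exactly fair, even if infinite expected cost is allowed.*

## 3. Dueling Bandits Fair Maximization

### 3.1. Transitivity alone forces unfairness

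Under SST, a candidate who tied with everyone it met may have been about to beat everyone still to come. Once it has left, hiring a later candidate is unsafe. This holds even with a larger buffer, where any two candidates present may be compared.

**Theorem 11.** *Suppose an algorithm keeps at most $m$ candidates between interviews and is correct on all SST instances of a known size $n$. When all $p_{ij}=\frac12$, it hires one of the first $2m$ arrivals with probability at least $1-2\delta$. If it is $\gamma$-fair, then $m\ge(1-2\delta-\gamma)n/2$.*

### 3.2. Tools: head starts

Now assume SST and STI, and let $\gamma>0$. Duels offer no absolute scale on which to grade. Instead we give the holder of the larger ticket a head start in each duel, so that with high probability one candidate clearly beats all others. Such a candidate survives in any order.

A common head start does not work, because it creates cycles. We let its size depend on the first bit at which the two tickets differ. Labelling pairs in this way is an old device (Cole & Vishkin, 1986). Randomizing thresholds to avoid close calls is standard in replicable learning (Impagliazzo et al., 2022), including for duels (Deb et al., 2026).

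Tickets are now independent positive integers with
$$\Pr(Z=k\mid Z\ge k)=q_k:=\tfrac\rho4k^{-2/3}.$$
Encode $k\in[2^u,2^{u+1})$ by $u$ ones, a zero, and the $u$ low-order bits of $k$. This code is prefix-free and order-preserving, with length $|k|=2u+1$.

Let $\alpha_1=\epsilon/4$ and $\alpha_{t+1}=2^{-t-8}\rho\,\alpha_t$. Let $\tau_t$ be independent and uniform on $[\alpha_t,2\alpha_t]$, each drawn once, when first needed. If $Z_i>Z_j$ and their codes first differ at bit $t$, define the head starts $\beta_{ij}=\tau_t$ and $\beta_{ji}=-\tau_t$. For equal tickets let $\beta_{ij}=0$.

Put $\eta_i=\alpha_{|Z_i|+1}$. Call $i$ a *champion* if
$$\tilde p_{ij}+\beta_{ij}\ge\max(\eta_i,\eta_j)\quad\text{for all }j\ne i .$$
There is at most one champion, and the definition does not involve the arrival order.

**Lemma 12.** *With probability at least $1-\rho/4$, a champion exists and is an $\epsilon$-maximum.*

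### 3.3. FAIR-DUEL

The champion's margin in a duel is at least $\eta_c$, where $c$ is the newcomer. The precision of each interview can therefore be set by the newcomer's ticket, whose distribution does not depend on $n$.

**Algorithm 3** FAIR-DUEL

> **initialize** $\lambda\leftarrow\ln(32/\rho)$, $J\leftarrow0$, $s\leftarrow1$; the first candidate draws a ticket and becomes the anchor $a$
> **for** each later candidate $c$:
> 1. Draw $Z_c$ and set $h\leftarrow\eta_c/2$.
> 2. Run L-I$(c,\frac12-\beta_{ca},D(s))$, counting a win against $a$ as a correct answer.
> 3. If $c$ passed, set $a\leftarrow c$ and $s\leftarrow1$. Otherwise set $s\leftarrow s+1$.
>
> **return** $a$

**Theorem 13.** *Under SST and STI, FAIR-DUEL is $n$-agnostic, correct and $\gamma$-fair. Its cost is at most $\frac n{\epsilon^2}e^{O(\ln^2(1/\rho))}$.*

### 3.4. Lower bound

The logarithmic dependence on $1/\gamma$ in (1) cannot carry over to duels. If the first of three candidates is hired, the other two never met. By fairness, each candidate's chance is then nearly independent of how the other two compare. This forces the algorithm to resolve differences of order $\gamma\epsilon$.

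**Theorem 14.** *Let $n\ge3$ be known and $\gamma\le1/400$. An algorithm with one buffered candidate that is correct and $\gamma$-fair under SST and STI has cost $\Omega(n/(\gamma\epsilon)^2)$. For $\gamma=0$ its cost is infinite.*

## 4. Conclusion and Future Work

We determined the cost of order fairness with one interview per candidate, and showed that for duels its feasibility depends on the triangle inequality. Two questions remain. Is the cost for duels polynomial in $1/\gamma$? And can exact fairness be achieved within (1) under a hard limit on queries, rather than in expectation?

## A. Traditional Bandits Maximization

Throughout, $b$ is a best candidate and $\ell_c=\lfloor v_c/h\rfloor$. In F-S we have $h=\epsilon/3$, so any $c$ with $\ell_c\ge\ell_b-2$ is an $\epsilon$-maximum.

### A.1. Proof of Lemma 1

For $c'\in A$, exchange $c$ and $c'$ in $\sigma'$. In the resulting order, $c$ is hired with probability $\pi^{\sigma'}(c')$. Hence $|\pi^\sigma(c)-\pi^{\sigma'}(c')|\le\gamma$. Average over $c'$. ∎

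### A.2. Proof of Lemma 2

Let $B(D,t)$ be the event that $|X_j-v|>tw_j$ for some $j\ge D$. By Hoeffding's inequality,
$$\Pr(B(D,t))\le\sum_{j\ge D}2e^{-t^2\lambda_j}\le4e^{-t\lambda_D}.\tag{4}$$

Outside $B(0,t)$, every $Y_j\ge v-(t-1)h$, so $G^\infty\ge\ell-t+1$. This gives (a).

Outside $B(D,t)$, we have $Y_D\le v+(t+1)h$, so $G^D\le\ell+t+1$. Taking $t=1$, and then letting $D\to\infty$, gives (b).

Outside $B(D,1)$, (3) gives $Y_j\ge Y_D$ for all $j\ge D$, so $G^D=G^\infty$. This proves (c) for $x\le\ell+3$. For $x=\ell+t+2$ with $t\ge1$, the event $G^D\ge x$ implies $B(D,t)$. Its probability is at most $4e^{-\lambda_D}4^{-(t-1)}=256e^{-\lambda_D}4^{-(x-\ell)}$. ∎

### A.3. Proof of Lemma 3

Let $T_j=\sum_{k\le j}n_k$, and note that $n_k\le9d_k^4\lambda_k/h^2$. For $D\ge J$,
$$T_D\le\frac{9\lambda_J}{h^2}\sum_{k\le D}(1+|k-J|)^42^{k-J}=O\Big(\frac{4^{D-J}\lambda_J}{h^2}\Big)=O\Big(\frac{\lambda_D^2}{\lambda_Jh^2}\Big).$$
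Since $\lambda_{D(s)}\le2(\lambda_J+2\ln s)$, the first claim follows.

Dismissal in round $j\ge1$ requires $Y_j<\theta\le Y_{j-1}$. By (3), round $j-1$ or round $j$ is then inaccurate, which has probability at most $4e^{-\lambda_{j-1}}\le4e^{-2^j}$. Also, $d_k\le k+1$ gives $T_j=O((j+1)^42^j\lambda/h^2)$. Therefore
$$\mathbb E[N\mathbf 1\{\text{dismissed}\}]\le T_0+\sum_{j\ge1}4e^{-2^j}T_j=O(\lambda/h^2).\qquad∎$$

### A.4. Proof of Lemma 4

By the choice of bar, $c$ passes exactly when $(H_c,Z_c)$ lexicographically exceeds $(g,z)$. So the anchor is always the maximizer so far, and $g_c$ is the largest $H_{c'}$ over earlier $c'$, or $-1$ if there are none. The counter restarts exactly when $H_c>g_c$. Thus the next values of $g$ and $s$ are determined by $g_c$, $s_c$ and the tape of $c$. The claims follow by induction. ∎

### A.5. Proof of Theorem 5

By Lemma 4, $W$ maximizes $(G_c^J,Z_c)$, so its distribution is the same in all orders.

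By Lemma 2(a,b), except with probability $4e^{-\lambda}+4ne^{-\lambda_J}\le\delta$, we have $G_b^J\ge\ell_b$ and $G_c^J\le\ell_c+2$ for all $c$. Then $\ell_W\ge\ell_b-2$. ∎

### A.6. Proof of Lemma 6

Call $c$ *unstable* if $H_c\ne G_c^\infty$. Since $H_c\ge G_c^\infty$ for all $c$, we have $W=W^*$ unless $W$ is unstable. Put $\kappa=256e^{-\lambda_J}$. The depth $D_b$ is independent of the tape of $b$, so by Lemma 2(c) with $x=0$, $b$ is unstable with probability at most $\kappa$.

Now condition on the tape of $b$, and let $y=G_b^\infty$. If $c\ne b$ is hired, then $H_c\ge\max(y,g_c)$. The tape of $c$ is independent of the tape of $b$ and of all earlier tapes. Lemma 2(c) therefore gives
$$\Pr(W=c,\ c\text{ unstable})\le\kappa\,2^{-(y-\ell_c)_+}\,\mathbb E\big[s_c^{-2}\,2^{-(g_c-\ell_c)_+}\big].$$
Fix $\ell$ and sum the last expectation over all $c\ne b$ with $\ell_c=\ell$. There are two kinds of terms.

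- *Terms with $g_c<\ell$.* By Lemma 2(a), each such candidate has conditional probability at least $1/2$ of attaining $H_c\ge\ell$. At most one of them does so, because $g\ge\ell$ afterwards. Their expected number is thus at most $2$.
- *Terms with $g_c\ge\ell$.* By Lemma 4, these sum to at most $\sum_{g\ge\ell}2^{-(g-\ell)}\sum_{s\ge1}s^{-2}\le4$.

Summing over $\ell\le\ell_b$, an unstable $c\ne b$ is hired with conditional probability at most
$$6\kappa\sum_{\ell\le\ell_b}2^{-(y-\ell)_+}\le6\kappa\big(2+(\ell_b-y)_+\big).$$
By Lemma 2(a), $\mathbb E(\ell_b-y)_+\le4/(e^\lambda-1)\le1$. Hence $\Pr(W\ne W^*)\le19\kappa\le5000e^{-\lambda_J}\le\rho/2$. ∎

### A.7. Proof of Theorem 7

The distribution of $W^*$ does not depend on the order, so Lemma 6 gives $\rho$-fairness.

By Lemma 2(a,b), $\ell_{W^*}+2\ge G_{W^*}^\infty\ge G_b^\infty\ge\ell_b$ with probability at least $1-\delta/2$. Lemma 6 adds at most $\delta/2$ to the error. ∎

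### A.8. Proof of Lemma 8

Condition on all tapes. By Lemma 4 this fixes every $H_c,g_c,s_c$ and leaves the tickets independent and uniform.

Let $A_g$ be the set of candidates with $H_c=g\ge g_c$. Only members of these disjoint sets can pass. The $r$th member of $A_g$ passes exactly when its ticket is the largest of the first $r$, which has probability $1/r$. So the expected number of passes in $A_g$ is at most $2\ln(1+|A_g|)$.

Since $Y_0\le1+h/4$, there are at most $4/\epsilon$ possible grades. By concavity, the expected total is at most $\frac8\epsilon\ln(1+\epsilon n/4)\le8R$.

Next consider the $k$ candidates sharing a value $g_c=g$. All of them that pass belong to $A_g$, except possibly the last. In expectation at most $2+\ln k$ pass, and each has $s_c\le k$. They contribute at most $(2+\ln k)\ln^2k=O(k)$ to the expected sum of $\ln^2 s_c$. Summing over $g$ gives $O(n)$. ∎

### A.9. Proof of Theorem 9

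By Lemmas 3 and 8, dismissed candidates cost $O(n\lambda/\epsilon^2)$ in expectation, and passing candidates cost $O((R\lambda_J+n)/\epsilon^2)$. We have $\lambda_J=O(\ln\frac n\delta)$ in exact mode and $\lambda_J=O(\ln\frac1{\gamma\delta})$ in agnostic mode. Finally, use $R\le n$. ∎

### A.10. Proof of Theorem 10

*The first term.* This is the standard argument. Let $v_1=\frac12+2\epsilon$, and let all other values be $\frac12$. Raising $v_i$ to $\frac12+4\epsilon$, for $i\ge2$, raises its hiring probability from at most $\delta$ to at least $1-\delta$. By (2), $\mathbb EN_i=\Omega(\epsilon^{-2}\ln\frac1\delta)$. Sum over $i$.

*The second term.* Assume $K$ is finite, and set
$$L=\min\big(\lfloor n/2\rfloor,\lfloor1/(4\epsilon)\rfloor\big),\qquad m=\big\lfloor\lfloor n/2\rfloor/L\big\rfloor .$$
If $K<10^5$, then $R\ln K=O(n)$. If $m>\sqrt K$, then $4\epsilon n\ge m>\sqrt K$, so $R\ln K\le\frac2\epsilon\ln(1+\epsilon n)\ln(4\epsilon n)=O(n)$. In both cases the first term suffices. So assume $K\ge10^5$ and $m\le\sqrt K$.

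Let $u_k=\frac14+2\epsilon k$. The *staircase* consists of $m$ candidates of value $u_1$, then $m$ of value $u_2$, and so on up to $u_L$, padded to length $n$ with value $u_0$. Let $n'=n$ if $n$ is known, and $n'=\max(n,\lceil K\rceil)$ otherwise. In both cases $n'\ge K$ and $\gamma\le1/K$.

Suppose the $i$th arrival is the $r$th candidate of value $u_k$, where $k\ge1$. Then $i\le n'/2$. Define two instances of length $n'$:

- $P$ agrees with the staircase through position $i$, and all later values are $u_{k-1}$.
- $P'$ is $P$ with $v_i$ lowered to $u_{k-1}$.

In $P$ the $\epsilon$-maxima are $r$ twins, including $i$. In $P'$ candidate $i$ is one of at least $n'/2$ twins. By Lemma 1, its hiring probabilities satisfy
$$x\ge\frac{1-\delta}r-\gamma\ge\frac1{2r},\qquad x'\le\frac2{n'}+\gamma\le\frac3K .$$
Using $(1-x)\ln(1-x)\ge-x$ and $K^{1/4}\ge6e$,
$$\mathrm{kl}(x,x')\ge x\ln\frac x{ex'}\ge\frac1{2r}\ln\frac{\sqrt K}{6e}\ge\frac{\ln K}{8r}.$$
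By (2), $\mathbb E_PN_i\ge\ln K/(192r\epsilon^2)$. The $i$th interview does not depend on later candidates, so the same bound holds on the staircase. The cost there is thus $\Omega(\epsilon^{-2}L\ln(1+m)\ln K)$.

If $L=\lfloor n/2\rfloor$, then $L\ge n/3\ge R/3$ and $m=1$. Otherwise $L\ge1/(8\epsilon)$ and $m\ge2\epsilon n/3$. Either way $L\ln(1+m)=\Omega(R)$.

*Exact fairness with unknown $n$.* Give the first candidate value $\frac34$ and all others $\frac14$. Choose $t$ such that the first interview exceeds $t$ queries with probability at most $\frac14$. This $t$ does not depend on $n$. With probability at least $\frac12$, the first candidate is asked at most $t$ queries and is hired.

Lowering its value to $\frac14$ multiplies the probability of each such run by at least $3^{-t}$. All candidates are now twins, so Lemma 1 gives $1/n\ge3^{-t}/2$. This fails for large $n$. ∎

## B. Dueling Bandits Maximization

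### B.1. Proof of Theorem 11

We may assume $n>2m$. Number the candidates by arrival, and call the first $2m$ *early* and the rest *late*. For early $b$, let $P_b$ be the instance in which $b$ beats every late candidate with probability $\frac34$ and all other pairs are tied. It satisfies SST with $b$ ranked first and the late candidates last.

Let $E_b$ be the event that $b$ leaves before any late candidate arrives and a late candidate is hired. On $E_b$ only tied pairs are compared, so it has the same probability under $P_b$ and under the all-tied instance. Under $P_b$ it is an error, so this probability is at most $\delta$.

Whenever a late candidate is hired, at least $m$ of the events $E_b$ occur. In the all-tied instance, therefore, $m\Pr(\text{late hire})\le2m\delta$.

Averaged over all orders of this instance, a fixed set of $2m$ candidates contains the hire with probability $2m/n$. Fairness then gives $1-2\delta\le2m/n+\gamma$. ∎

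### B.2. Proof of Lemma 12

For $i\succeq j$ and any $k$,
$$0\le\tilde p_{ik}-\tilde p_{jk}\le2\tilde p_{ij}.\tag{5}$$
If $k$ is ranked above $i$ or below $j$, this is immediate from SST and STI. Otherwise the difference equals $\tilde p_{ik}+\tilde p_{kj}$, and both terms lie in $[0,\tilde p_{ij}]$.

*Finding the champion.* We choose a codeword one bit at a time. Let $S_t$ be the set of candidates whose codes begin with the $t-1$ bits chosen so far, and let $b_t$ be its top-ranked member. Split $S_t$ by bit $t$. If one part is empty, choose the other. Otherwise let $b^0,b^1$ be the top members of the two parts, and put $x_t=\tilde p_{b^0b^1}$. Choose part $0$ if $x_t>\tau_t$, and part $1$ otherwise. Stop on completing a codeword, and let $c^*$ be the top-ranked candidate with that ticket.

At each step, either $b_{t+1}=b_t$ or $\tilde p_{b_tb_{t+1}}=x_t\le\tau_t$. By STI,
$$\tilde p_{b_tc^*}\le\sum_{u\ge t}\tau_u\le4\alpha_t.\tag{6}$$
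With $t=1$, (5) and (6) show that $c^*$ is an $\epsilon$-maximum.

*Two bad events.* The quantity $x_t$ depends only on the tickets and $\tau_1,\dots,\tau_{t-1}$. So the probability that $|x_t-\tau_t|<9\alpha_{t+1}$ at some step is at most $\sum_t18\alpha_{t+1}/\alpha_t<\rho/8$.

Say there is a *tie at $k$* if the two top-ranked candidates with tickets at least $k$ exist and both hold ticket $k$. This has probability at most $q_k^2$, and $\sum_kq_k^2\le\rho^2/4\le\rho/8$.

Assume neither bad event occurs, and fix $j\ne c^*$.

*Case $Z_j\ne Z_{c^*}$.* Let the two codes first differ at bit $t$. Then $j$ lies in the part discarded at step $t$. Let $b'$ be the top member of that part. By (5) and (6),
$$\tilde p_{c^*j}\ge\tilde p_{c^*b'}\ge\tilde p_{b_{t+1}b'}-8\alpha_{t+1}.$$
Whichever part was chosen, $\tilde p_{b_{t+1}b'}+\beta_{c^*j}=|x_t-\tau_t|\ge9\alpha_{t+1}$. Hence
$$\tilde p_{c^*j}+\beta_{c^*j}\ge\alpha_{t+1}\ge\max(\eta_{c^*},\eta_j),$$
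where the last step holds because both codes have length at least $t$.

*Case $Z_j=Z_{c^*}=k$.* By the first case, every $l$ with $Z_l>k$ satisfies $\tilde p_{c^*l}\ge\tau_t$ for some $t\le|k|$, and so $\tilde p_{c^*l}\ge\eta_{c^*}>0$. Thus $c^*$ ranks first among the candidates with tickets at least $k$. Let $l$ rank second among them. There is no tie at $k$, so $Z_l>k$, and hence $l\succ j$. By SST, $\tilde p_{c^*j}\ge\tilde p_{c^*l}\ge\eta_{c^*}=\eta_j$. ∎

### B.3. Proof of Theorem 13

*Correctness and fairness.* Condition on the tickets and thresholds, and suppose a champion $c^*$ exists.

When $c^*$ challenges an anchor, its winning probability is at least the bar. By (3) and (4), it is dismissed with probability at most $4e^{-\lambda}$.

Once $c^*$ is the anchor, its $s$th challenger $c$ has $p_{cc^*}\le\frac12-\beta_{cc^*}-\eta_c=\theta-2h$. By (3), $c$ can pass only if round $D(s)$ is inaccurate, which has probability at most $2e^{-\lambda}/s^2$.

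Altogether, $c^*$ fails to be hired with probability at most $8e^{-\lambda}=\rho/4$. By Lemma 12, in any order, the hire is the champion and an $\epsilon$-maximum with probability at least $1-\rho/2$. Run two orders with the same thresholds and the same ticket for each candidate. They hire the same candidate with probability at least $1-\rho$.

*Cost.* Let $U_c=(\epsilon/\eta_c)^2\ge1$, and let $s_c$ be the counter when $c$ arrives. By Lemma 3, the expected number of comparisons is
$$O(\epsilon^{-2})\cdot\mathbb E\Big[\lambda\sum_cU_c+\sum_{c\text{ passes}}U_c\ln^2s_c\Big].$$
We have $U_c\ln^2s_c\le U_c^2+\ln^4s_c$ and $\sum_{c\text{ passes}}s_c\le n$. The cost is therefore $O(n\epsilon^{-2}\lambda\,\mathbb EU_c^2)$.

Let $\Lambda=\ln(1/\rho)$. If $2^u\le Z_c<2^{u+1}$, then $\eta_c=\alpha_{2u+2}$, so $U_c^2=e^{O((u+\Lambda)^2)}$. Also,
$$\Pr(Z_c\ge2^u)\le\exp\Big(-\sum_{k<2^u}q_k\Big)\le\exp\Big(-\tfrac{3\rho}4(2^{u/3}-1)\Big).$$
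The values $u<6\log_2(1/\rho)$ contribute $e^{O(\Lambda^2)}$ to $\mathbb EU_c^2$. For all other $u$ we have $\rho2^{u/3}\ge2^{u/6}$, so they contribute at most $\sum_u\exp(O(u^2)+1-\frac34 2^{u/6})=O(1)$. ∎

### B.4. Proof of Theorem 14

*One trio.* Fix three consecutive slots. Fill the other slots with *outsiders* forming an SST and STI instance with all $|\tilde p_{ij}|\le\frac14$. The three slots hold a trio $1\succ2\succ3$, each member beating every outsider with probability $\frac34$. Write $(x,y,z)=(\tilde p_{12},\tilde p_{23},\tilde p_{13})$. Call these gaps *admissible* if $0\le x,y\le z\le\min(x+y,2\epsilon)$. The whole instance then satisfies SST and STI.

Let $F_1,F_2,F_3$ be the probabilities that candidates $1,2,3$ are hired when the trio arrives in order $123$, $213$, $321$, respectively. If the first of the trio is hired, the other two never meet. Hence
$$F_1=F_1(x,z),\qquad F_2=F_2(x,y),\qquad F_3=F_3(y,z).$$

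Let $\mu\ge1-\delta$ be the probability of hiring from the trio when it is moved to the end of the stream. In that order, an outsider is hired only if no two trio members meet, so $\mu$ does not depend on the gaps. By fairness, for all admissible gaps,
$$|F_1(x,z)+F_2(x,y)+F_3(y,z)-\mu|\le3\gamma.\tag{7}$$

Let $M$ be a positive integer with $\gamma M\le1/400$, and put $\eta=2\epsilon/M$. Fix $z\in\{\eta,2\eta,\dots,(M-1)\eta\}$ and write $\Delta_i(x)=F_i(x,z+\eta)-F_i(x,z)$ for $i=1,3$. For each of the pairs
$$(x,y)=(\eta,z),\quad(z,z),\quad(z,\eta),$$
both $(x,y,z)$ and $(x,y,z+\eta)$ are admissible. So (7) gives $|\Delta_1(x)+\Delta_3(y)|\le6\gamma$. Adding the first and third expressions and subtracting the second gives $|\Delta_1(\eta)+\Delta_3(\eta)|\le18\gamma$. With $\Phi(z)=F_1(\eta,z)+F_3(\eta,z)$, summing over $z$ yields
$$\Phi(\eta)-\Phi(2\epsilon)\le18\gamma(M-1).\tag{8}$$

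Let $Q$ be the larger of the expected numbers of comparisons within the trio under gaps $(0,0,0)$ and $(0,2\epsilon,2\epsilon)$, in order $123$. For the first of these, the order within the trio is immaterial. By (2) and Pinsker's inequality, changing each gap of either instance by at most $\eta$ changes any hiring probability by at most $\xi=\eta\sqrt{3Q}$.

Under gaps $(0,0,0)$ all three members are twins. Comparing with $(\eta,\eta,\eta)$ and using Lemma 1,
$$\Phi(\eta)\ge\tfrac{2\mu}3-2\gamma-2\xi .$$
Under gaps $(0,2\epsilon,2\epsilon)$ candidates $1$ and $2$ are twins, so $F_1(\eta,2\epsilon)\le\frac\mu2+\gamma+\xi$. When $z=2\epsilon$, candidate $3$ is not an $\epsilon$-maximum, so $F_3(\eta,2\epsilon)\le\delta$. Substituting in (8),
$$3\xi\ge\frac\mu6-\delta-18\gamma M\ge\frac3{32}-\frac{18}{400}>\frac1{25}.$$
Thus $Q=\Omega(M^2/\epsilon^2)$. If $\gamma=0$, then $M$ is arbitrary and $Q=\infty$. Otherwise $M=\lfloor1/(400\gamma)\rfloor$ gives $Q=\Omega(1/(\gamma\epsilon)^2)$.

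*Many trios.* We build a stream of $\lfloor n/3\rfloor$ trios, each beating all earlier ones with probability $\frac34$. To choose the $t$th trio, apply the argument above to slots $3t-2,3t-1,3t$. The outsiders are the earlier trios, together with mutually tied fillers in all later slots who lose to everyone else with probability $\frac34$. Give the trio whichever of the two gap vectors attains $Q$.

The distribution of the number of comparisons within this trio depends only on the first $3t$ arrivals. It is therefore unchanged when fillers are replaced by later trios. The final instance satisfies SST and STI, and the expected number of comparisons on it is $\Omega(n/(\gamma\epsilon)^2)$. ∎
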